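# MINIMAX AND ADAPTIVE WAVELET ESTIMATION OF MULTIVARIATE REGRESSION DERIVATIVES UNDER NEGATIVE ASSOCIATION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We estimate partial derivatives of a regression function of $D$ covariates from biased, negatively associated random vectors. The design density, the weight and the response transformation are known, bounded and monotone, and the dependence is otherwise arbitrary. We determine the minimax $L^p$ exponent over anisotropic Besov balls that satisfy an embedding condition. For $D\ge2$ there are three regimes, in which the least favourable perturbation fills a cube, follows a segment, or concentrates at a point. Inside each regime we find the minimax and adaptive rates up to constants; on the boundaries a logarithmic gap may remain. Adaptation has a logarithmic cost in the second regime and none in the other two. One wavelet estimator attains all the adaptive rates by shrinking both small and large coefficients along antichains. Linear estimators can be polynomially suboptimal even on Hölder balls.

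**Key-Words:**

- *Negative association; biased data; minimax rates; adaptation; anisotropic Besov spaces; wavelets.*

**AMS Subject Classification:**

- 62G08, 62G20, 62C20, 60E15, 42C40.

## 1. INTRODUCTION

We observe random vectors $Z_i=(X_i,Y_i)$, $1\le i\le n$, with values in $\mathcal Z=[0,1]^D\times\mathbb R$ and common density

$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu}. \tag{1.1}$$

Here $g$ is the density of an unobserved pair $(U,V)$, $\omega$ is a known weight and $\mu=\mathbb E\,\omega(U,V)$. Let $h$ be the density of $U$. For a multi-index $d=(d_1,\dots,d_D)$, the target is the partial derivative $r^{(d)}$ of

$$r(x)=\mathbb E(\rho(V)\mid U=x)=\int\frac{\rho(y)g(x,y)}{h(x)}\,dy. \tag{1.2}$$

For instance, if a survey records several inputs and one output, the first derivatives are the marginal effects of the inputs.

For independent data and $D=1$, wavelet estimators of $r^{(d)}$ were studied in [2] and [4]. Kou and Chesneau [9] considered negatively associated (NA) data; see [12] for related work on densities. They stated that the independent rates persist, and they left the minimax lower bounds open. Their proof writes a wavelet as a difference of two monotone functions. However, inequality (4.9) of [9] treats these two functions as localized, and they are not: at level $j$ their squared norms are typically of order $2^j$.

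With several covariates, applying this decomposition to each coefficient loses a factor $2^{jD}$ in the variance. The resulting bound can be attained by any single coefficient, but not by many coefficients at once, because the order on $\mathbb R^D$ is only partial. This paper determines the rates that result.

For a class $\mathcal F$ and an estimator $\widehat r$, put

$$R_n(\widehat r,\mathcal F)=\sup\Big(\mathbb E\int_{[0,1]^D}|\widehat r-r^{(d)}|^p\Big)^{1/p},\qquad 1\le p<\infty.$$

The supremum is over all NA samples that satisfy (1.1), with the given $h,\omega,\rho$ and with $r\in\mathcal F$.

Consider first an isotropic ball $B^s_{\pi,q}(H)$ with $s>D/\pi$ and $s>|d|+D(1/\pi-1/p)_+$. Under Conditions A1–A3 below, the minimax exponent is $\alpha=\min(\alpha_0,\alpha_1,\alpha_2)$, where

$$\alpha_0=\frac{s-|d|}{2s+D+1},\qquad
\alpha_1=\frac{s-|d|-(D-1)(\frac1\pi-\frac1p)}{2(s+D-\frac{D-1}\pi)},\qquad
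\alpha_2=\frac{s-|d|-D(\frac1\pi-\frac1p)}{2(s+D-\frac D\pi)}.$$

Section 3 gives the anisotropic exponents. For $D\ge2$, and when one exponent is strictly the smallest, Theorems 4.1, 6.1 and 6.2 give the following exact orders.

| Smallest exponent | Regime | Minimax rate | Adaptive rate |
|---|---|---|---|
| $\alpha_0$ | cube | $n^{-\alpha}$ | $n^{-\alpha}$ |
| $\alpha_1$ | chain | $n^{-\alpha}$ | $(\ln n/n)^{\alpha}$ |
| $\alpha_2$ | point | $(\ln n/n)^{\alpha}$ | $(\ln n/n)^{\alpha}$ |

Under the same embedding condition, the theory for independent noise has only two regimes ([3], [8], [11]). The third regime changes the picture even on Hölder balls. There the exponent depends on $p$, with an elbow at $p=2+(D+1)/s$ when $d=0$, and linear estimators can fail to attain it (Theorem 5.1). These effects require $D\ge2$. We know of no published minimax theory for NA random vectors.

Several ingredients come from earlier work. The lower bounds use Gaussian covariance interpolation ([15], [7], [6]), Assouad's argument, and the adaptation argument of [10] and [1]. The upper bounds use tensor wavelets as in [14] and the optimal recovery viewpoint of [3], with thresholds chosen by a discrepancy principle. Antichains play a related role in isotonic regression [5], and our noise bound reflects the $\ell^1+\ell^2$ structure of Rademacher sums [13].

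Section 2 states the assumptions, and Section 3 introduces the wavelets and the exponents. Section 4 proves the lower bounds. Linear estimators are treated in Section 5 and nonlinear ones in Section 6. Section 7 concludes.

## 2. ASSUMPTIONS ON THE MODEL

Monotonicity is always meant coordinatewise, and all functions are Borel.

**Definition 2.1.** The vectors $Z_1,\dots,Z_n$ are NA if

$$\mathrm{Cov}\big(F(Z_i,i\in I),\,G(Z_i,i\in I')\big)\le0$$

for all disjoint $I,I'$ and all bounded nondecreasing $F,G$. A sequence is NA if all its finite subfamilies are.

We use the following conditions.

**A1.** The density $h$ is known, nonincreasing, and bounded above and away from zero.

**A2.** The weight $\omega$ is known, nonincreasing, and bounded above and away from zero.

**A3.** The function $\rho$ is known, bounded and nondecreasing, and it takes both signs.

These are the first three conditions of [9], together with the upper bound on $h$ and the sign change of $\rho$. The two additions are used only for the lower bounds.

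We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, of the wavelet indices and of the law of the sample. We write $A\sim B$ if $A\lesssim B\lesssim A$. Throughout, $n$ is sufficiently large.

Say that a function has *variation at most $C$* if it is the difference of two nondecreasing functions with values in $[0,C]$. If two functions have variations at most $C$ and $C'$, their product has variation at most $2CC'$. Hence $1/\omega$ and $w=\rho/(\omega h)$ have finite variation.

**Lemma 2.1.** *If the sample is NA and $F$ has variation at most $C$, then for all real $\lambda$,*

$$\mathbb E\exp\Big(\frac{\lambda}{\sqrt n}\sum_{i=1}^n\big(F(Z_i)-\mathbb EF(Z_i)\big)\Big)\le e^{C^2\lambda^2/2}.$$

**Proof of Lemma 2.1:** For each monotone part, NA bounds the expectation of the product by the product of the expectations. Hoeffding's lemma then gives $e^{C^2\lambda^2/8}$. The Cauchy–Schwarz inequality combines the two parts. □

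## 3. WAVELETS AND BESOV SPACES

Let $\phi,\psi$ be a Daubechies scaling function and wavelet of class $C^{|d|+1}$, where $\psi$ has $m_0$ vanishing moments. For $j\in\{0,1,\dots\}^D$ and $k\in\mathbb Z^D$, put

$$\Psi_{j,k}(x)=\prod_{l=1}^D\psi(2^{j_l}x_l-k_l),\qquad N_j=2^{|j|},\qquad M_j=2^{\max_lj_l},\qquad \sigma_j=\frac{N_j}{\sqrt n},$$

where $|j|=\sum_lj_l$. When $j_l=0$, the $l$th factor may also be $\phi(x_l-k_l)$, and we let $k$ carry this choice. The functions $N_j^{1/2}\Psi_{j,k}$ form an orthonormal basis of $L^2(\mathbb R^D)$.

At level $j$ we keep the $O(N_j)$ indices whose supports meet the cube. A *layer* is the set of these indices with a given value of $k_1+\dots+k_D$. The positions in a layer form an antichain, and level $j$ has $O(M_j)$ layers.

Extend $r$ by zero outside the cube. Let $s=(s_l)$ and $\pi=(\pi_l)$, with $0<s_l<m_0$ and $\pi_l,q\in[1,\infty]$. Write $\Delta^{m_0}_{l,y}$ for the difference of order $m_0$ and step $y$ in direction $l$. The ball $B=B^s_{\pi,q}(H)$ is defined by

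$$\|r\|_{\pi_l}+\Big\|\,y^{-s_l}\sup_{|y'|\le y}\|\Delta^{m_0}_{l,y'}r\|_{\pi_l}\Big\|_{L^q((0,\infty),\,dy/y)}\le H,\qquad 1\le l\le D.$$

Smoothness of the zero extension replaces the boundary condition of [9]. Define

$$\beta_{j,k}=\frac{N_j}{\mu}\int r\Psi_{j,k},\qquad
\widehat\beta_{j,k}=\frac{N_j}{n}\sum_{i=1}^nw(Z_i)\Psi_{j,k}(X_i),\qquad
\xi_{j,k}=\widehat\beta_{j,k}-\beta_{j,k}.$$

Then $r=\mu\sum_{j,k}\beta_{j,k}\Psi_{j,k}$, and $\mathbb E\xi_{j,k}=0$ by (1.1)–(1.2).

**Lemma 3.1.** *For every vector $e$,*

$$\Big\|\sum_ke_k\Psi^{(d)}_{j,k}\Big\|_p\lesssim2^{j\cdot d}N_j^{-1/p}\|e\|_p. \tag{3.1}$$

*Under A1–A3 there is a constant $C_0$ such that, for $r\in B$, the vector $\beta_j$ belongs to*

$$\mathcal B_j=\big\{e:\ \|e\|_\infty\le C_0,\ \ N_j^{-1/\pi_l}\|e\|_{\pi_l}\le C_02^{-j_ls_l}\text{ for all }l\big\}.$$

**Proof of Lemma 3.1:** The supports at one level have bounded overlap, which gives (3.1). The bound on $\|\beta_j\|_\infty$ follows from $|r|\le\|\rho\|_\infty$.

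The filter of $\psi$ is divisible by $(1-z)^{m_0}$. Hence $\psi$ is a difference of order $m_0$ and step $1/2$ of a bounded, compactly supported function. If $j_l\ge1$, move this difference onto $r$. Hölder's inequality and bounded overlap give

$$N_j^{-1/\pi_l}\|\beta_j\|_{\pi_l}\lesssim\|\Delta^{m_0}_{l,2^{-j_l-1}}r\|_{\pi_l}\lesssim2^{-j_ls_l}.$$

If $j_l=0$, use $\|r\|_{\pi_l}\le H$ instead. □

The next lemma shows that a whole layer obeys the noise bound that Lemma 2.1 gives for one coefficient.

**Lemma 3.2.** *Under A1–A3, for every NA sample, every layer $L$ of level $j$, all real $\lambda$ and each fixed $\bar p\ge2$,*

$$\mathbb E\prod_{k\in L}\cosh(\lambda\xi_{j,k}/\sigma_j)\le e^{C\lambda^2},\qquad
\mathbb E\|\xi_{j,L}\|_2^{\bar p}\lesssim\sigma_j^{\bar p}.$$

**Proof of Lemma 3.2:** Fix signs $\varepsilon_k$ and let $F=\sum_{k\in L}\varepsilon_k\Psi_{j,k}$. Use the variables $y_l=2^{j_l}x_l$. For a fixed constant $C$, the function $F$ and its first partial derivatives are bounded by $C$. They vanish outside a slab $|\sum_ly_l-c_L|\le C$. Put

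$$\Theta=C+C\min\Big\{2C,\ \Big(\sum_ly_l-c_L+C\Big)_+\Big\}.$$

Both $\Theta$ and $\Theta+F$ are nonnegative, bounded and nondecreasing. Thus $F$ and $wF$ have variation $O(1)$, uniformly in $j$, $L$ and the signs. Lemma 2.1 gives

$$\mathbb E\exp\Big(\lambda\sum_{k\in L}\varepsilon_k\xi_{j,k}/\sigma_j\Big)\le e^{C'\lambda^2}.$$

Averaging over the signs proves the first claim. The second follows from the same bound and from $\|\xi_{j,L}\|_2^{\bar p}\le\mathbb E_\varepsilon|\sum_k\varepsilon_k\xi_{j,k}|^{\bar p}$. □

We now define the exponents. A function in $B$ with amplitude $2^{-u}$ on a set of volume $2^{-tu}$ can oscillate at frequency $2^{u\kappa_l(t)}$ in direction $l$, where

$$\kappa_l(t)=\frac{1+t/\pi_l}{s_l},\qquad t\ge0.$$

Put $\nu=\sum_l\kappa_l$, $\kappa=\max_l\kappa_l$ and

$$\eta(t)=t+\kappa(t)-\nu(t),\qquad
a(t)=1+\frac tp-\sum_ld_l\kappa_l(t),\qquad
b(t)=2+2\nu(t)+\min\{0,\eta(t)\}.$$

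Suppose that $\sum_l1/(s_l\pi_l)<1$. Then $t-\nu(t)$ and $\eta(t)$ increase strictly to infinity. So there are unique points $0=t_0\le t_1<t_2$ with $\eta(t_1)=0$ and $t_2=\nu(t_2)$. Moreover, $t_1>0$ if and only if $D\ge2$. Define

$$\alpha_i=\frac{a(t_i)}{b(t_i)},\qquad\alpha=\min(\alpha_0,\alpha_1,\alpha_2). \tag{3.2}$$

In the isotropic case these are the numbers of Section 1. In general,

$$\alpha_0=\frac{1-\sum_ld_l/s_l}{2+\sum_l1/s_l+\max_l1/s_l},$$

so the roughest direction is counted twice. Our last condition is the following.

**A4.** We have $\sum_l1/(s_l\pi_l)<1$ and $\alpha>0$.

Suppose that the minimum in (3.2) is attained at a single point $t_*$. We speak of the *cube regime* if $t_*=0<t_1$, the *chain regime* if $t_*=t_1$, and the *point regime* if $t_*=t_2$. We also treat one important tie exactly. This is the *Hilbert case* $p=\pi_1=\dots=\pi_D=2$, in which $\alpha_0=\alpha_1<\alpha_2$.

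**Lemma 3.3.** *Under A4, we have $\alpha<1/2$ and $a\ge\alpha b$ on $[0,t_2]$. In each of the three regimes there is $c_*>0$ such that $a(t)-\alpha b(t)\ge c_*|t-t_*|$ on $[0,t_2]$.*

**Proof of Lemma 3.3:** Clearly $\alpha\le\alpha_0<1/2$. The function $a$ is affine, while $b$ is convex on $[0,t_1]$ and affine on $[t_1,t_2]$. Hence $a-\alpha b$ lies above its piecewise linear interpolant at $t_0,t_1,t_2$. □

## 4. LOWER BOUNDS

By A3 we can fix a probability density $\gamma$ on $\mathbb R$ that is bounded away from zero on compact sets and satisfies $\int\rho\gamma=0$. We can also fix a bounded, compactly supported $\chi$ with $\int\chi=0$ and $\int\rho\chi=1$. Let $f_0=\omega h\gamma/\mu_0$ be the density (1.1) for $g=h\gamma$. Note that $f_0(x,y)\sim\gamma(y)$.

For a bounded function $\varphi$ supported in $Q=[1/3,2/3]^D$, put

$$\widetilde\varphi=\omega h\varphi\chi/\mu_0,\qquad\delta_\varphi=\widetilde\varphi-f_0\int\widetilde\varphi.$$

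Then $|\widetilde\varphi|\lesssim|\varphi|f_0$. If $\|\varphi\|_\infty$ is small, $f_0+\delta_\varphi$ is the density (1.1) for $g=h(\gamma+r\chi)$, whose regression function is

$$r=\frac{\varphi}{1-\int\widetilde\varphi}. \tag{4.1}$$

**Lemma 4.1.** *Under A1–A3 there is $c_1>0$ with the following property. Let $\lambda\ge1$. Let $\varphi_1,\dots,\varphi_K$ have disjoint supports in $Q$, with $\|\varphi_k\|_\infty\le c_1$ and*

$$\sum_k\Big(\int F\varphi_k\Big)^2\le\frac{c_1^2\lambda^2}{n}\quad\text{for every nonincreasing }F:[0,1]^D\to[0,1]. \tag{4.2}$$

*Then for each $\varepsilon\in\{0,1\}^K$ there is a strictly stationary NA sequence with marginal density $f_0+\sum_k\varepsilon_k\delta_{\varphi_k}$. The laws $P_\varepsilon$ of the first $n$ terms satisfy*

$$P_\varepsilon\ge\varpi_\lambda P_{\varepsilon'},\qquad\varpi_\lambda=\tfrac14e^{-2(\lambda+4)^2}, \tag{4.3}$$

*whenever $\varepsilon'$ is obtained from $\varepsilon$ by changing one $0$ to $1$.*

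**Proof of Lemma 4.1:** Write $\delta_k=\delta_{\varphi_k}$. The constants in this proof do not depend on $K$, $\lambda$ or $c_1$.

- *Monotone test functions.*

Let $\Pi$ be the product probability $\gamma(y)\,dx\,dy$. Under $\Pi$, the variables $x_1,\dots,x_D$ and $x_{D+1}=\int_{-\infty}^y\gamma$ are independent and uniform. Put

$$\ell(x,y)=\gamma(y)\sum_{l=1}^{D+1}\big(x_l-\tfrac12\big).$$

Let $S\subset\mathcal Z$ be an upper set. Given the other variables, $1_S$ is a threshold function of $x_l$. Its conditional covariance with $x_l$ is therefore half its conditional variance. The Efron–Stein inequality gives

$$\int_S\ell\ge\tfrac12\Pi(S)\Pi(S^c).$$

Since $\int\delta_k=0$ and $\sum_k|\delta_k|\lesssim c_1f_0$, we have $\sum_k|\int_S\delta_k|\lesssim c_1\Pi(S)\Pi(S^c)$. Next,

$$\int_S\delta_k=\int_S\widetilde\varphi_k\int_{S^c}f_0-\int_{S^c}\widetilde\varphi_k\int_Sf_0.$$

For fixed $y$, both $\omega h$ and $\omega h1_{S^c}$ are bounded, nonnegative and nonincreasing in $x$. By (4.2), the vectors $(\int_S\widetilde\varphi_k)_k$ and $(\int_{S^c}\widetilde\varphi_k)_k$ have Euclidean norm $O(c_1\lambda/\sqrt n)$.

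The first vector vanishes unless $S$ meets $Q\times\operatorname{supp}\chi$, in which case $\Pi(S)\gtrsim1$. The same holds for the second vector and $S^c$. Hence

$$\Big\|\Big(\int_S\delta_k\Big)_k\Big\|_2\lesssim\frac{c_1\lambda}{\sqrt n}\,\Pi(S)\Pi(S^c).$$

Integrating over level sets, we obtain, for every bounded nondecreasing $F$ on $\mathcal Z$,

$$\sum_k\Big|\int F\delta_k\Big|\le Cc_1\int F\ell,\qquad
\Big\|\Big(\int F\delta_k\Big)_k\Big\|_2\le\frac{Cc_1\lambda}{\sqrt n}\int F\ell. \tag{4.4}$$

- *Construction.*

Let $\epsilon_{k,i}$ be independent standard normal variables, and put

$$\theta_{k,i}=n^{-1/2}(\epsilon_{k,i}+\dots+\epsilon_{k,i+n-1}).$$

For each $k$, this sequence has autocovariance $\varrho(i)=(1-|i|/n)_+$. Independently, let $(\zeta_i)$ be a centred stationary Gaussian sequence with variance $1$ and autocovariance $-\varrho(i)/n$ at lags $i\ne0$. It exists because its covariance matrices are diagonally dominant.

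Fix a smooth odd function $T:\mathbb R\to[-1,1]$ that equals $1$ on $[1,\infty)$. Set $T_k=T(\cdot/\lambda)$ if $\varepsilon_k=0$, and $T_k\equiv1$ if $\varepsilon_k=1$. Fix $c_0>0$ with $c_0|\ell|\le f_0/2$. Given the Gaussian variables, draw the $Z_i$ independently with densities

$$f_0+c_0\tanh(\zeta_i)\,\ell+\frac{\tanh'(\zeta_i)}{\mathbb E\tanh'(\zeta_1)}\sum_kT_k(\theta_{k,i})\,\delta_k.$$

For small $c_1$ these are probability densities. The sequence is strictly stationary. It has the required marginal, because $\mathbb ET_k(\theta_{k,i})=\varepsilon_k$.

- *Negative association.*

Take $F,G,I,I'$ as in Definition 2.1. Let $\overline F,\overline G$ be the conditional expectations of $F,G$ given the Gaussian variables. They are smooth with bounded derivatives, and $\mathrm{Cov}(F,G)=\mathrm{Cov}(\overline F,\overline G)$.

For $i\in I$, integrate out all arguments of $F$ except $Z_i$ under their conditional laws. This leaves a bounded nondecreasing function $F_i$. By (4.4) and $|\tanh''|\le2\tanh'$, for small $c_1$,

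$$\partial_{\zeta_i}\overline F\ge\frac{c_0}2\tanh'(\zeta_i)\int F_i\ell,\qquad
\|\nabla_{\theta_i}\overline F\|_2\le\frac{Cc_1}{\sqrt n}\tanh'(\zeta_i)\int F_i\ell,$$

where $\theta_i=(\theta_{k,i})_k$. Decreasing $c_1$ if necessary, we get

$$\|\nabla_{\theta_i}\overline F\|_2\le n^{-1/2}\,\partial_{\zeta_i}\overline F\quad\text{everywhere}, \tag{4.5}$$

and likewise for $\overline G$.

We use the following identity [6]. Let $\Xi$ be a centred Gaussian vector with covariance $\Sigma$, and let $\Xi'$ be an independent copy. Then

$$\mathrm{Cov}\big(\overline F(\Xi),\overline G(\Xi)\big)=\int_0^1\mathbb E\big\langle\Sigma\nabla\overline F(\Xi),\ \nabla\overline G\big(\tau\Xi+\sqrt{1-\tau^2}\,\Xi'\big)\big\rangle\,d\tau.$$

As $I$ and $I'$ are disjoint, the inner product equals

$$\sum_{i\in I,\,i'\in I'}\varrho(i-i')\Big[\langle\nabla_{\theta_i}\overline F,\nabla_{\theta_{i'}}\overline G\rangle-\frac1n\,\partial_{\zeta_i}\overline F\ \partial_{\zeta_{i'}}\overline G\Big].$$

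By (4.5), each bracket is nonpositive, wherever the two gradients are evaluated. So the sequence is NA.

- *Domination.*

Suppose that $\varepsilon$ and $\varepsilon'$ differ at $k$. Under $\varepsilon$, the conditional law of the sample given $E=\{\min_{1\le i\le n}\theta_{k,i}\ge\lambda\}$ is exactly $P_{\varepsilon'}$.

By Kolmogorov's maximal inequality, $\max_{1\le i\le n}|\theta_{k,i}|\le4$ with probability at least $1/2$. Hence $E$ has probability at least $1/2$ after each of $\epsilon_{k,1},\dots,\epsilon_{k,2n-1}$ is shifted by $(\lambda+4)/\sqrt n$. The likelihood ratio of this shift has second moment at most $e^{2(\lambda+4)^2}$. The Cauchy–Schwarz inequality gives $\mathbb P(E)\ge\varpi_\lambda$. □

**Theorem 4.1.** *Assume A1–A4.*

*(i) We have*
$$\inf_{\widehat r}R_n(\widehat r,B)\gtrsim n^{-\alpha_0}+n^{-\alpha_1}+(\ln n/n)^{\alpha_2}.$$

*(ii) If $R_n(\widehat r_n,\{0\})=O(n^{-\alpha'})$ for some $\alpha'>\alpha_1$, then*
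$$R_n(\widehat r_n,B)\gtrsim(\ln n/n)^{\alpha_1}.$$

*Both statements remain true if the samples are required to come from strictly stationary NA sequences.*

**Proof of Theorem 4.1:** Fix $i\in\{0,1,2\}$ and $t=t_i$. Let $\lambda$ be either $1$ or a small multiple of $\sqrt{\ln n}$. Define $u$ by $2^{ub(t)}=n/\lambda^2$, and put $A=c2^{-u}$ with $c$ small.

Divide $Q$ into $m_l=\lceil2^{u\kappa_l(t)}\rceil$ equal parts in direction $l$. There are $N\sim2^{u\nu(t)}$ cells. Relabel the axes so that $M=m_1$ is the largest $m_l$; then $M\sim2^{u\kappa(t)}$. A *column* is a row of $M$ cells parallel to the first axis.

Fix a nonzero smooth bump with compact support in $(0,1)^D$, bounded by $1$, whose integral in the first variable vanishes. Place a rescaled copy of amplitude $A$ in each cell. Along a line parallel to the first axis, the oscillations of a monotone $F$ with values in $[0,1]$ sum to at most $1$. Therefore

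$$\sum_{\text{bumps }\varphi\text{ of one column}}\Big|\int F\varphi\Big|\le\frac AN. \tag{4.6}$$

Choose the functions $\varphi_k$ as follows.

- For $i=0$, take the $K=N/M$ column sums, and use all $\varepsilon$.
- For $i=1$, take one column sum, so that $K=1$.
- For $i=2$, take the $K=M$ bumps of one column, and use only $\varepsilon=0$ and the unit vectors.

By (4.6), the left side of (4.2) is at most $A^2/(NM)$ for $i=0$, and at most $A^2/N^2$ otherwise. In all cases this is $O(c^22^{-ub(t)})=O(c^2\lambda^2/n)$. So Lemma 4.1 applies.

Put $\varphi_\varepsilon=\sum_k\varepsilon_k\varphi_k$. By the definitions of $t_1$ and $t_2$, each $\varphi_\varepsilon$ that we use is supported on a set of volume $O(2^{-tu})$. Consequently

$$\|\Delta^{m_0}_{l,y}\varphi_\varepsilon\|_{\pi_l}\lesssim c\,m_l^{-s_l}\min(1,m_l|y|)^{m_0},\qquad\|\varphi_\varepsilon\|_{\pi_l}\lesssim c.$$

By (4.1), the regression function $r_\varepsilon$ is $\varphi_\varepsilon$ times a number $1+O(A)$. It belongs to $B$ if $c$ is small.

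Let $\vartheta=\|\varphi_k^{(d)}\|_p$ and $\Upsilon=2^{-ua(t)}=(\lambda^2/n)^{\alpha_i}$. Then $K^{1/p}\vartheta\sim\Upsilon$ for $i=0,1$, and $\vartheta\sim\Upsilon$ for $i=2$. Moreover $\|r_\varepsilon^{(d)}-\varphi_\varepsilon^{(d)}\|_p=o(\Upsilon)$, and the difference is zero at $\varepsilon=0$. It therefore suffices to bound the risk for the targets $\varphi^{(d)}_\varepsilon$.

Let $\mathcal L_k(\tau)$ be the integral of $|\widehat r-\tau\varphi_k^{(d)}|^p$ over the cells of $\varphi_k$. Then $\mathcal L_k(0)+\mathcal L_k(1)\ge2^{1-p}\vartheta^p$. If $\varepsilon'$ is obtained by changing $\varepsilon_k$ from $0$ to $1$, (4.3) gives

$$\varpi_\lambda^{-1}\,\mathbb E_\varepsilon\mathcal L_k(0)+\mathbb E_{\varepsilon'}\mathcal L_k(1)\ge2^{1-p}\vartheta^p. \tag{4.7}$$

For $i=0,1$, take $\lambda=1$, sum (4.7) over $k$ and average over $\varepsilon$. The mean $p$th power risk is $\gtrsim K\vartheta^p\sim n^{-\alpha_ip}$.

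For $i=2$, the number $K$ grows polynomially in $n$. Take $\lambda=c'\sqrt{\ln n}$ with $c'$ so small that $K\varpi_\lambda\ge1$. Averaging (4.7) over $k$ at $\varepsilon=0$ yields

$$\mathbb E_0\|\widehat r\|_p^p+\max_{|\varepsilon|=1}\mathbb E_{\varepsilon}\|\widehat r-\varphi_\varepsilon^{(d)}\|_p^p\gtrsim(\ln n/n)^{\alpha_2p}.$$

This proves (i).

For (ii), take $i=1$ and $\lambda=c'\sqrt{\ln n}$, with $c'$ so small that $\varpi_\lambda^{-1}\le n^{(\alpha'-\alpha_1)p/2}$. The first term of (4.7) is then $o(\Upsilon^p)$. Hence the second is $\gtrsim(\ln n/n)^{\alpha_1p}$. □

Every ball contains the zero function. So (ii) applies to any estimator that is optimal, even up to logarithms, on some ball with exponent larger than $\alpha_1$.

In the degenerate case $D=1$ we have $\alpha_0=\alpha_1=(s-d)/(2s+2)$, whereas the corresponding exponent in [9] is $(s-d)/(2s+1)$ in our notation. Thus Theorems 4.1 and 5.1 of [9] cannot hold uniformly over NA samples.

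## 5. LINEAR ESTIMATION

Call an estimator *linear* if $\widehat r(x)=n^{-1}\sum_i\mathcal K_n(x,Z_i)$ for some bounded function $\mathcal K_n$. When $\omega\equiv1$, this includes the linear wavelet estimator of [9] and its multivariate and kernel analogues.

**Theorem 5.1.** *Assume A1–A3 with $\omega\equiv1$, and let $D\ge2$ and $p>2$. Let $B$ be the Hölder ball given by $s_l=s$ and $\pi_l=q=\infty$, where $s>\max\{|d|,(D-1)/p\}$. Then, uniformly over linear estimators,*

$$R_n(\widehat r,B)\gtrsim n^{-\alpha_{\rm lin}},\qquad
\alpha_{\rm lin}=\frac{s-|d|}{2s+2D-2(D-1)/p}<\alpha.$$

**Proof of Theorem 5.1:** Since $p>2$, we have $\alpha_{\rm lin}<\alpha_0$. Cross-multiplication shows that $\alpha_{\rm lin}<\alpha_1<\alpha_2$.

Use the grid of Section 4 with $M$ cells in each direction, where $M^{2s+2D-2(D-1)/p}\sim n$. Let $\varphi_k$ be the column sums of amplitude $1$, and let $Q_k$ be the corresponding columns. Put $R=R_n(\widehat r,B)$ and $\mathcal T\varphi=\int\mathcal K_n(\cdot,z)\delta_\varphi(z)\,dz$. Since $\omega\equiv1$, (4.1) reads $r=\varphi$.

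Let $A=cM^{-s}$. Consider independent samples with $r=0$ and with $r=A\sum_k\varepsilon_k\varphi_k$, where $\varepsilon_k=\pm1$. The biases have norm at most $R$, so

$$A\Big\|\sum_k\varepsilon_k\big(\mathcal T\varphi_k-\varphi_k^{(d)}\big)\Big\|_p\le2R.$$

On $Q_k$, multiply by $\varepsilon_k$ and average over the signs. Jensen's inequality gives

$$A^p\sum_k\int_{Q_k}\big|\mathcal T\varphi_k-\varphi_k^{(d)}\big|^p\le(2R)^p.$$

Hence either $R\gtrsim M^{|d|-s}\sim n^{-\alpha_{\rm lin}}$, or some $k$ satisfies

$$\|\mathcal T\varphi_k\|_p\ge\tfrac12\|\varphi_k^{(d)}\|_p\sim M^{|d|-(D-1)/p}.$$

In the second case put $A'=c_1M^D/\sqrt n\sim M^{(D-1)/p-s}$, which tends to zero. By (4.6), Lemma 4.1 applies to the single function $A'\varphi_k$ with $\lambda=1$. The law $P_0$ has $r=0$. So (4.3) and Jensen's inequality give

$$R\gtrsim\|\mathbb E_1\widehat r\|_p\ge A'\|\mathcal T\varphi_k\|_p-R.$$

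Again $R\gtrsim M^{|d|-s}$. □

Dependence can thus create, on one column, a false signal larger than any true signal in the ball. This is why the estimators below also reduce large coefficients.

## 6. NONLINEAR WAVELET ESTIMATION

We study two estimators of the form

$$\widehat\mu\sum_{j}\sum_k\widetilde\beta_{j,k}\Psi^{(d)}_{j,k},\qquad
\widehat\mu=\Big(\frac1n\sum_{i=1}^n\frac1{\omega(Z_i)}\Big)^{-1}, \tag{6.1}$$

where $\widetilde\beta_j=0$ if $N_j>n$.

The *projection estimator* $\overline r_n$ depends on $B$. For a large fixed $\bar p$, define a norm at level $j$ by

$$|\!|\!|e|\!|\!|=\frac1{\sigma_j}\Big(\frac1{M_j}\sum_L\|e_L\|_2^{\bar p}\Big)^{1/\bar p},$$

where the sum is over the layers. Let $\widetilde\beta_j$ be the point of $\mathcal B_j$ nearest to $\widehat\beta_j$ in this strictly convex norm.

The *adaptive estimator* $\widetilde r_n$ uses the following rule. Put $\Phi(y)=\min(y^2,|y|)$ and fix $\tau>0$. For a vector $y$, set $\Gamma_\tau(y)=0$ if $\sum_k\Phi(y_k)\le8\tau$. Otherwise define $y_-,y_+>0$ by

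$$\sum_k\Phi\big(\min(|y_k|,y_-)\big)=8\tau=\sum_k\Phi\big((|y_k|-y_+)_+\big),$$

and set

$$\Gamma_\tau(y)_k=\operatorname{sgn}(y_k)\big(\min(|y_k|,y_+)-y_-\big)_+.$$

The rule clips at $y_+$ and then applies a soft threshold at $y_-$. With $\lambda=\sqrt{\ln n}$ and $\tau=C_2\ln n$, define on each layer

$$\widetilde\beta_{j,L}=\frac{\sigma_j}{\lambda}\,\Gamma_\tau\Big(\frac{\lambda}{\sigma_j}\widehat\beta_{j,L}\Big). \tag{6.2}$$

**Lemma 6.1.** *If $\sum_k\Phi(y_k-\beta_k)\le\tau$, then*

$$\sum_k\Phi\big(\Gamma_\tau(y)_k-\beta_k\big)\le153\,\tau,\qquad
\|\Gamma_\tau(y)\|_\pi\le4\|\beta\|_\pi\quad\text{for every }\pi\in[1,\infty].$$

**Proof of Lemma 6.1:** Note that $\Phi(cy)\le c^2\Phi(y)$ for $c\ge1$. If $\sum_k\Phi(y_k)\le8\tau$, then $\Gamma_\tau(y)=0$ and $\sum_k\Phi(\beta_k)\le4(8+1)\tau$, so both claims hold. Otherwise

$$|\Gamma_\tau(y)_k-\beta_k|\le\min(|y_k|,y_-)+(|y_k|-y_+)_++|y_k-\beta_k|,$$

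which gives the bound $9(8+8+1)\tau$.

For the second claim we may assume that $y_-<y_+$, since otherwise $\Gamma_\tau(y)=0$. Let $\pi<\infty$. Call $k$ *good* if $|y_k|\le2|\beta_k|$, and *bad* otherwise. A bad index satisfies $|y_k|\le2|y_k-\beta_k|$, so

$$\sum_{\rm bad}\Phi(y_k)\le4\tau.$$

The function $J(y)=y^\pi/\Phi(y)=\max(y^{\pi-2},y^{\pi-1})$ is convex in $\ln y$. Its maximum on $[y_-,y_+]$ is therefore $J_*=\max\{J(y_-),J(y_+)\}$. If $\Gamma_\tau(y)_k\ne0$, then $\min(|y_k|,y_+)$ lies in this interval. Hence

$$\sum_{\rm bad}|\Gamma_\tau(y)_k|^\pi\le4\tau J_*.$$

If $J_*=J(y_+)$, convexity gives $J\ge J_*$ on $[y_+,\infty)$, and

$$\sum_{\rm good}|y_k|^\pi\ge J_*\sum_{{\rm good},\ |y_k|>y_+}\Phi(y_k)\ge J_*(8\tau-4\tau).$$

If $J_*=J(y_-)$, then $J\ge J_*$ on $(0,y_-]$, and

$$\sum_{\rm good}|y_k|^\pi\ge J_*\sum_{\rm good}\Phi\big(\min(|y_k|,y_-)\big)\ge J_*(8\tau-4\tau).$$

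In both cases $\|\Gamma_\tau(y)\|_\pi^\pi\le2\sum_{\rm good}|y_k|^\pi\le2^{\pi+1}\|\beta\|_\pi^\pi$. The case $\pi=\infty$ follows by taking limits. □

Both estimators are analysed by the same counting argument. Put $e_j=\widetilde\beta_j-\beta_j$, and suppose that $e_j\in5\mathcal B_j$ for every $j$. For an integer $u\ge1$, let $S$ be the number of indices $k$ with

$$5C_02^{-u}<|e_{j,k}|\le5C_02^{1-u}.$$

If $S\ge1$, let $v$ be the smallest nonnegative integer with $S\ge N_j2^{-v}$, and say that the triple $(j,u,v)$ *occurs*. Then $S\sim N_j2^{-v}$ and $v\le|j|$.

Put $t=v/u$. The definition of $\mathcal B_j$ gives $2^{-u-v/\pi_l}\le2^{-j_ls_l}$, that is, $j_l\le u\kappa_l(t)$. Summing over $l$ gives $t\le\nu(t)$. So every triple that occurs satisfies

$$j_l\le u\kappa_l(t)\ \text{ for all }l,\qquad t\le t_2,\qquad G:=u\nu(t)-|j|\ge0. \tag{6.3}$$

We consider only triples satisfying (6.3). For given $(u,v)$, at most $(y+1)^D$ such levels have $G\le y$. By (3.1),

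$$\sum_j\Big\|\sum_ke_{j,k}\Psi^{(d)}_{j,k}\Big\|_p\lesssim\sum_{(j,u,v)\text{ occurs}}2^{-ua(t)}. \tag{6.4}$$

Since $a$ is bounded away from zero on $[0,t_2]$, the sum over all triples converges. Applying (6.4) to $\beta_j$ in place of $e_j$ shows that the expansion of $r$ can be differentiated termwise in $L^p$, and that $\|r^{(d)}\|_p\lesssim1$.

Finally, put $z=M_j2^v/N_j\sim M_j/S$ and $\bar z=2^{u\eta(t)}$. By (6.3) and the definition of $b$,

$$N_j^2z^\theta\le2^{2u\nu(t)-G/2}\,\bar z^{\,\theta}\quad(0\le\theta\le\tfrac32),\qquad
2^{ub(t)}=2^{2u+2u\nu(t)}\min(1,\bar z). \tag{6.5}$$

**Lemma 6.2.** *Assume A1–A4 and $r\in B$, and let $1\le\Lambda\le n$. Let $\widehat r$ have the form (6.1), and let $\Omega$ be an event on which $e_j\in5\mathcal B_j$ for all $j$. In any of the three regimes, put*

$$W=ub(t)+c_*|v-t_*u|-\log_2(n/\Lambda).$$

*Suppose that all triples with $N_j\le n$ satisfy*

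$$\mathbb P\big(\Omega\cap\{(j,u,v)\text{ occurs}\}\big)^{1/p}\lesssim\min(1,2^{W-G/2}). \tag{6.6}$$

*Then $(\mathbb E1_\Omega\|\widehat r-r^{(d)}\|_p^p)^{1/p}\lesssim(\Lambda/n)^\alpha$.*

*If (6.6) holds with the term $c_*|v-t_*u|$ omitted from $W$, the conclusion holds for all parameters satisfying A4, with an extra factor $\ln n$.*

**Proof of Lemma 6.2:** We have

$$\widehat r-r^{(d)}=\widehat\mu\sum_{j,k}e_{j,k}\Psi^{(d)}_{j,k}+\widehat\mu\Big(\frac1\mu-\frac1{\widehat\mu}\Big)r^{(d)}.$$

Here $\widehat\mu\lesssim1$. By Lemma 2.1 applied to $1/\omega$, the last term contributes $O(n^{-1/2})$.

If $N_j>n$, then $n\le N_j^2\min(1,z)$, and (6.5) gives $W\ge G/2$. So (6.6) holds at these levels too.

Apply Minkowski's inequality to (6.4). For fixed $(u,v)$,

$$\sum_j\min(1,2^{W-G/2})\lesssim(1+|W|)^{D+1}\min(1,2^W).$$

Write $\Delta=|v-t_*u|$. By Lemma 3.3,

$$ua(t)\ge\alpha W+\alpha\log_2(n/\Lambda)+c_*\Delta/2.$$

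Since $\alpha<1/2$, the total is at most a constant times

$$(\Lambda/n)^\alpha\sum_{u,v}(1+|W|)^{D+1}\,2^{-\alpha|W|-c_*\Delta/2}.$$

The function $b$ is Lipschitz, so $W=ub(t_*)-\log_2(n/\Lambda)+O(\Delta)$. Hence only $O((1+y)^2)$ pairs $(u,v)$ have $|W|+\Delta\le y$, and the sum is bounded.

For the last statement, repeat the argument without $\Delta$, using only $a\ge\alpha b$. For fixed $v$, the quantity $ub(v/u)$ grows by at least $2$ when $u$ grows by $1$. Also $v\le t_2u$. Hence $O((1+y)(y+\ln n))$ pairs have $|W|\le y$, and the sum is $O(\ln n)$. □

**Theorem 6.1.** *Assume A1–A4. In the cube regime, in the chain regime and in the Hilbert case, the projection estimator with $\bar p$ large enough satisfies*

$$R_n(\overline r_n,B)\lesssim n^{-\alpha}.$$

**Proof of Theorem 6.1:** We always have $e_j\in2\mathcal B_j$. If $N_j\le n$, then $|\!|\!|e_j|\!|\!|\le2|\!|\!|\xi_j|\!|\!|$, and $\mathbb E|\!|\!|\xi_j|\!|\!|^{\bar p}\lesssim1$ by Lemma 3.2. Since there are $O(M_j)$ layers,

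$$\|e_j\|_2^2\lesssim M_j\sigma_j^2|\!|\!|\xi_j|\!|\!|^2,\qquad
\|e_j\|_{\bar p}^{\bar p}\lesssim M_j\sigma_j^{\bar p}|\!|\!|\xi_j|\!|\!|^{\bar p}. \tag{6.7}$$

If $(j,u,v)$ occurs, it follows that $2^{-2u}\lesssim\sigma_j^2|\!|\!|\xi_j|\!|\!|^2\min(z,z^{2/\bar p})$. By (6.5),

$$n\lesssim|\!|\!|\xi_j|\!|\!|^2\,2^{ub(t)-G/2}\max(1,\bar z)^{2/\bar p}.$$

In the cube and chain regimes $\eta(t_*)\le0$, so $\log_2\bar z\le C|v-t_*u|$. Choose $\bar p\ge\max(2p,2C/c_*)$ and take $\Lambda=1$. Occurrence then forces $|\!|\!|\xi_j|\!|\!|^2\gtrsim2^{G/2-W}$. Markov's inequality gives (6.6) with $\Omega$ the whole space, and Lemma 6.2 applies.

In the Hilbert case, say instead that $(j,u,0)$ occurs if

$$5C_02^{-u}<N_j^{-1/2}\|e_j\|_2\le5C_02^{1-u},$$

and use no other triples. Then (6.3)–(6.5) hold with $t=0$. The first inequality in (6.7) gives $n\lesssim|\!|\!|\xi_j|\!|\!|^22^{ub(0)-G}$. Since $\alpha=\alpha_0$, the proof of Lemma 6.2 applies with $v=t_*=0$. □

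**Theorem 6.2.** *Assume A1–A3. There is a choice of $C_2$, independent of $s,\pi,q,H$, such that the following holds for every ball $B$ satisfying A4.*

*(i) In the cube regime, $R_n(\widetilde r_n,B)\lesssim n^{-\alpha}$.*

*(ii) In the chain regime, in the point regime and in the Hilbert case, $R_n(\widetilde r_n,B)\lesssim(\ln n/n)^\alpha$.*

*(iii) In all remaining cases, $R_n(\widetilde r_n,B)\lesssim(\ln n/n)^\alpha\ln n$.*

**Proof of Theorem 6.2:** Let $\Omega$ be the event that

$$\sum_{k\in L}\Phi(\lambda\xi_{j,k}/\sigma_j)\le\tau$$

for every layer of every level with $N_j\le n$. There are $O(n^2)$ such layers. Since $\ln\cosh\ge\Phi/3$, Lemma 3.2 gives $\mathbb P(\Omega^c)\lesssim n^{2+C-C_2/3}$.

We always have $|\widetilde\beta_{j,k}|\le|\widehat\beta_{j,k}|\lesssim N_j$, and so $\|\widetilde r_n\|_p\lesssim n^{|d|+2}$. For large $C_2$, the event $\Omega^c$ therefore contributes $O(n^{-1/2})$ to the risk.

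On $\Omega$, Lemma 6.1 gives $e_j\in5\mathcal B_j$ for all $j$. For $N_j\le n$ it also gives

$$\sum_{k\in L}\Phi(\lambda e_{j,k}/\sigma_j)\lesssim\lambda^2\quad\text{on every layer}. \tag{6.8}$$

Suppose that $(j,u,v)$ occurs. Using (6.8) for one layer, and also summed over all layers, we get $\Phi(\lambda2^{-u}/\sigma_j)\lesssim\lambda^2\min(1,z)$. Consequently

$$2^{-2u}\lesssim\sigma_j^2\big[\min(1,z)+\lambda^2\min(1,z)^2\big].$$

Bound $\min(1,z)^2$ by $\min(1,z)^{3/2}$ and use (6.5). This gives

$$n\lesssim2^{ub(t)-G/2}\big[1+(\ln n)\min(1,\bar z)^{1/2}\big]. \tag{6.9}$$

Thus (6.6) holds with $\Lambda=\ln n$, even without the term $c_*|v-t_*u|$. Lemma 6.2 proves (iii), and it proves (ii) in the chain and point regimes.

In the Hilbert case, (6.8) gives $\|e_{j,L}\|_2\lesssim\lambda\sigma_j$, and so $\|e_j\|_2^2\lesssim M_j\sigma_j^2\ln n$. The last paragraph of the proof of Theorem 6.1 then applies with $\Lambda=\ln n$.

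It remains to remove the logarithm in the cube regime, where $t_*=0$ and $\eta(0)<0$. By (6.9), occurrence forces $u\gtrsim\ln n$. Also $\log_2\bar z\le u\eta(0)+Cv$. With $\epsilon=\min(1/2,c_*/C)$, we obtain

$$\min(1,\bar z)^{1/2}\le\bar z^{\,\epsilon}\le n^{-c}\,2^{c_*v}$$

for some $c>0$. The bracket in (6.9) is therefore $O(2^{c_*v})$. So (6.6) holds with $\Lambda=1$, which proves (i). □

Theorem 4.1(i) matches Theorem 6.1 in the cube and chain regimes, and it matches Theorem 6.2 in the cube and point regimes. Theorem 4.1(ii) shows that an adaptive estimator cannot avoid the logarithm in the chain regime. This proves every entry of the table in Section 1, for anisotropic balls as well. The Hilbert case has the same rates as the chain regime.

## 7. CONCLUDING REMARKS

For NA random vectors, the difficulty of estimation is governed by the order structure of the covariate space. Along a chain, the errors of all coefficients can be large together (Lemma 4.1). Across an antichain, they share one budget (Lemma 3.2). Under A1–A4 these two facts determine the minimax exponent. They also determine the exact minimax and adaptive rates in the three regimes and in the Hilbert case.

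The results are uniform over the dependence, and the least favourable stationary law varies with $n$. A particular NA sequence may allow faster rates. We have not determined the logarithmic factors on the other boundaries between regimes. The case of an unknown design density and the range $\sum_l1/(s_l\pi_l)\ge1$ are also not covered.

## REFERENCES

[1] Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation, *The Annals of Statistics*, **24**, 2524–2535.

[2] Chaubey, Y.P., Chesneau, C. and Navarro, F. (2017). Linear wavelet estimation of the derivatives of a regression function based on biased data, *Communications in Statistics – Theory and Methods*, **46**, 9541–9556.

[3] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia?, *Journal of the Royal Statistical Society, Series B*, **57**, 301–369.

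[4] Guo, H.J. and Kou, J.K. (2019). Non linear wavelet estimation of regression derivatives based on biased data, *Communications in Statistics – Theory and Methods*, **48**, 3219–3235.

[5] Han, Q., Wang, T., Chatterjee, S. and Samworth, R.J. (2019). Isotonic regression in general dimensions, *The Annals of Statistics*, **47**, 2440–2471.

[6] Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables, *Journal of Fourier Analysis and Applications*, **4**, 651–668.

[7] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications, *The Annals of Statistics*, **11**, 286–295.

[8] Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising, *Probability Theory and Related Fields*, **121**, 137–170.

[9] Kou, J. and Chesneau, C. (2022). Wavelet estimation of regression derivatives for biased and negatively associated data, *REVSTAT – Statistical Journal*, **20**, 353–371.

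[10] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise, *Theory of Probability and its Applications*, **35**, 454–466.

[11] Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach, *The Annals of Statistics*, **43**, 1178–1242.

[12] Liu, Y.M. and Xu, J.L. (2014). Wavelet density estimation for negatively associated stratified size-biased sample, *Journal of Nonparametric Statistics*, **26**, 537–554.

[13] Montgomery-Smith, S.J. (1990). The distribution of Rademacher sums, *Proceedings of the American Mathematical Society*, **109**, 517–522.

[14] Neumann, M.H. (2000). Multivariate wavelet thresholding in anisotropic function spaces, *Statistica Sinica*, **10**, 399–431.

[15] Pitt, L.D. (1982). Positively correlated normal variables are associated, *The Annals of Probability*, **10**, 496–499.
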